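\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Decoupling and Exact Recovery in the\\ Multi-View Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the multi-view stochastic block model (MVSBM), in which $D$ correlated graphs are observed on $n$ nodes that form two equal communities. Exact recovery is known to have a threshold at $nI/\log n=2$, where $I$ is the R\'enyi divergence of order $1/2$ between the two connection laws. We show that this follows from a stronger property, which sets in at half of that value. (i) When $nI/\log n$ exceeds $1$, the graphs can be converted into the output of a memoryless channel whose inputs are the node labels. The conversion is reversible, takes polynomial time, and has vanishing error in total variation (Theorem~1). The two models therefore have asymptotically the same optimal risk for every prior and every bounded loss. (ii) When $nI/\log n$ stays below $1$ and $nI=\Omega(1)$, no such conversion exists for any memoryless channel (Theorem~2). The number of views and the connection laws are arbitrary. As corollaries, we obtain the optimal probability of exact recovery up to a uniformly vanishing error, a necessary and sufficient condition for exact recovery, and the amount of advice, to second order, that restores exact recovery between the two thresholds.
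\end{abstract}

\section{Introduction}

Community detection asks for the hidden groups of a network given its links. Its standard probabilistic setting is the stochastic block model (SBM)~\cite{holland}, where the law of a link depends only on the groups of its endpoints.

Many data sets record several kinds of links on the same nodes. To describe them, Zhang, Ma, Zhang, Wang and Li~\cite{source} introduced the multi-view SBM (MVSBM). Each pair of nodes carries a vector in $\{0,1\}^D$, drawn from a law $p$ within a community and from a law $q$ across the two communities. Let $I$ be the R\'enyi divergence of order $1/2$ between $p$ and $q$. They proved that maximum likelihood achieves exact recovery when $\lim nI/\log n>2$. Under sparsity, bounded-ratio and separation assumptions, they also proved that every estimator makes more than one error on average when the limit is below $2$.

The same threshold governs a simpler experiment. Suppose that each node is tested separately, using $n$ fresh observations against partners whose labels are known. Each test errs with probability about $e^{-nI/2}$, which crosses $1/n$ at the threshold. This experiment seems much more informative than the MVSBM. It contains twice as many observations, none is shared by two nodes, and the partners' labels are given. We prove that the two experiments can nevertheless be turned into each other, and we find the signal strength at which this stops being possible.

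\subsection{Main contributions}

\begin{itemize}
\item When $\liminf nI/\log n>1$, we construct polynomial-time conversions between the MVSBM and $n$ independent node observations (Theorem~\ref{T1}). Any question about the optimal risk, under any prior on the balanced partitions and any bounded loss, becomes a question about a memoryless channel.

\item We show that the constant $1$ is sharp for all $p$ and $q$ (Theorem~\ref{T2}). Below it, as long as $nI=\Omega(1)$, the posterior is asymptotically singular to every posterior that a memoryless channel can produce.

\item We deduce a formula for the optimal probability of exact recovery, valid uniformly in $(D,p,q)$ and attained in polynomial time. In particular, exact recovery is achievable if and only if
\[
n\int_{-\infty}^{\infty}\Big|\sum_{d}p(d)^{\frac12+it}q(d)^{\frac12-it}\Big|^{n}\frac{dt}{1+4t^2}\longrightarrow0 .
\]
The formula contains both theorems of~\cite{source}, removes their assumptions, and settles the case of equality (Corollaries~\ref{C1} and~\ref{C2}).

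\item Between the two thresholds, we determine how long a list of candidates, or how much advice, is needed for exact recovery, including the Gaussian second-order term (Corollary~\ref{C3}).
\end{itemize}

\subsection{Related works}

For a single graph, the exact recovery threshold is due to Abbe, Bandeira and Hall~\cite{abh} and to Mossel, Neeman and Sly~\cite{mns}. The latter give a necessary and sufficient condition in terms of a one-node test, including its $\log\log n$ correction. Zhou and Li~\cite{zhouli} sharpen the Chernoff bound for such tests.

The MVSBM is a labeled SBM with $2^D$ labels. First-order thresholds and error exponents for labeled and weighted SBMs appear in~\cite{jogloh,yun,xjl}. Avrachenkov, Dreveton and Leskel\"a~\cite{adl} establish the first-order threshold for general interaction spaces that may depend on $n$, with an efficient algorithm under additional regularity conditions. These works compare the network with a one-node test for a particular prior and loss. We compare the full experiments.

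Reduction to scalar channels is known as decoupling in statistical physics and communications~\cite{guo}. For the SBM, Deshpande, Abbe and Montanari~\cite{dam} express the mutual information per node through a scalar channel, and Zhang and Zhou~\cite{zz} show that mean-field inference attains the optimal error exponent. These statements do not control the joint law of all $n$ labels in total variation. Our criterion is a strong form of Le Cam's asymptotic equivalence~\cite{lecam}. Efficient maps with small total variation error are also the tool of average-case reductions between planted problems~\cite{bbh}.

Several ingredients of our proofs are borrowed. Splitting the data, computing a rough partition and refining it node by node are standard steps~\cite{mns,as,gao}. Lemma~\ref{L3} uses a change of measure in the manner of~\cite{yun,source}. The proof of Theorem~\ref{T2} uses two posterior samples, as in spin glass theory, and a leave-one-out identity in the style of Stein's method. The main new step is to give each observation to the less certain of its endpoints, while the more certain endpoint simulates a replacement.

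\section{Preliminaries and problem setup}

\subsection{Notations}

Logarithms are natural, $n$ is even, and $m=n/2$. The letters $c,C$ denote positive constants. A probability is \emph{negligible} if it is $n^{-\omega(1)}$. We set $\operatorname{sign}(0)=1$. We write $\TV$ for total variation distance and $\BC(\mu,\nu)=\sum\sqrt{\mu\nu}$ for the Bhattacharyya coefficient, with integrals replacing sums where needed. Recall that $\BC$ is multiplicative over products and that
\begin{equation}\label{eq:bc}
1-\BC\le \TV\le\sqrt{2(1-\BC)} .
\end{equation}

\subsection{Multi-view Stochastic Block Model (MVSBM)}

Let $\cX=\{x\in\{\pm1\}^n:\sum_v x(v)=0\}$. Given laws $p,q$ on $\{0,1\}^D$, write $p_{+1}=p$ and $p_{-1}=q$.

\begin{definition}[MVSBM~\cite{source}]
Given labels $x\in\cX$, the tensor $A=(A_{uv})$ has independent entries $A_{uv}\sim p_{x(u)x(v)}$, one for each unordered pair of distinct nodes. Its law is $\PP_x$. Unless another prior is specified, the true labeling $X$ is uniform on $\cX$.
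\end{definition}

On the support of $p+q$, let $W=\log(p/q)\in[-\infty,\infty]$ and $\psi=(p-q)/(p+q)=\tanh(W/2)$. Define
\[
I=-2\log\sum_d\sqrt{p(d)q(d)},\qquad H^2=\sum_d\big(\sqrt{p(d)}-\sqrt{q(d)}\big)^2,\qquad \Delta=\sum_d\frac{(p(d)-q(d))^2}{p(d)+q(d)} .
\]
Direct calculation gives, for $s=\pm1$,
\begin{equation}\label{eq:basic}
H^2=2(1-e^{-I/2}),\qquad H^2\le\Delta\le2H^2,\qquad \E_{p_s}\psi=s\Delta/2,\qquad \E_{p_s}\psi^2\le\Delta .
\end{equation}
When $I\le1$ we also use the tilted law $r=e^{I/2}\sqrt{pq}$. Since $\sqrt{ab}\,\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$ for $a,b>0$,
\begin{equation}\label{eq:tilt}
\E_rW^2\le4e^{I/2}H^2\le7I .
\end{equation}

\subsection{Objectives}

Let $P_n^*$ be the maximum of $\PP(\phi(A)=\pm X)$ over all estimators $\phi$. Exact recovery is \emph{achievable} if $P_n^*\to1$. We study this and other recovery tasks by comparing the MVSBM with the following models.

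\begin{definition}[Memoryless model]
Given $x\in\cX$, draw a hidden uniform sign $\xi$ and put $\bar x=\xi x$. A \emph{memoryless model} outputs $Y=(Y_1,\dots,Y_n)$, where the $Y_v$ are independent given $\bar x$, and the law of $Y_v$ depends only on $v$ and $\bar x(v)$.

In the \emph{canonical} memoryless model, node $v$ has $m$ \emph{slots} of type $+1$ and $m$ slots of type $-1$. Each slot of type $t$ holds an independent sample from $p_{t\bar x(v)}$. Thus $Y_v$ has law $Q_+=p^{\otimes m}\otimes q^{\otimes m}$ if $\bar x(v)=1$, and law $Q_-=q^{\otimes m}\otimes p^{\otimes m}$ otherwise.
\end{definition}

The sign $\xi$ is needed because $\PP_x=\PP_{-x}$. In the canonical model, the $n$ numbers $\ell_v=\log(Q_+/Q_-)(Y_v)$ form a sufficient statistic. The variables $\Lambda_v=\bar x(v)\ell_v$ are i.i.d., and their law does not depend on $x$.

\begin{definition}[Decoupling]\label{def:dec}
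Take a memoryless model, a randomized map $F$ from tensors to its outputs, and a randomized map $G$ in the other direction. These may depend on $(n,p,q,D)$ but not on $x$. Their \emph{decoupling error} is
\[
\delta_n=\max_{x\in\cX}\ \TV\Big(\mathrm{Law}_x\big(A,F(A)\big),\ \mathrm{Law}_x\big(G(Y),Y\big)\Big).
\]
\end{definition}

Comparing marginals shows that $F(A)$ simulates $Y$ and that $G(Y)$ simulates $A$. Comparing the joint laws requires in addition that the conversion lose no information about $x$.

\subsection{Special Cases of MVSBM}

\subsubsection{One graph} The case $D=1$ is the standard SBM. It is equivalent to observing several identical views.

\subsubsection{Bounded ratios} Assumption (A1) of~\cite{source} says that $|W|\le\log\rho$ for a constant $\rho$.

\subsubsection{Erasures} If $p=q$ on their common support, each pair reveals either $x(u)x(v)$ or nothing. The revealing pairs form an Erd\H{o}s--R\'enyi graph with edge probability $1-e^{-I/2}$. That graph becomes connected at $nI\approx2\log n$. Already above $nI\approx\log n$, it consists of a giant component and isolated nodes~\cite{er}. Our theorems can be read as extending this second transition to arbitrary noisy observations.

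\section{Main results and Corollaries}

\subsection{Assumptions}

As in~\cite{source}, the laws $p$ and $q$ are known. The parameters $D$, $p$ and $q$ may depend on $n$ in any way. In particular, the graphs may be dense and the supports of $p$ and $q$ may differ. In statements about running time, evaluating or sampling $p$ or $q$ counts as one operation, and a leading eigenvector is taken to be computable in polynomial time.

\subsection{Main Results}

\begin{theorem}\label{T1}
Suppose that $\liminf_{n\to\infty} nI/\log n\ge\gamma$ for a constant $\gamma>1$. Then there are polynomial-time maps $F$ and $G$ between the MVSBM and the canonical memoryless model with
\[
\delta_n\le n^{-(\gamma-1)/4+o(1)} .
\]
Consequently, for every prior on $\cX$ and every loss with values in $[0,1]$, the optimal risks of the two models differ by at most $\delta_n$.
\end{theorem}

Side information that is independent of the graphs given $X$ only changes the prior, so it is covered as well. The next theorem shows that the range of $\gamma$ cannot be enlarged, even with a different channel and unlimited computation.

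\begin{theorem}\label{T2}
Suppose that $nI=\Omega(1)$ and $\limsup_{n\to\infty} nI/\log n<1$. Then $\delta_n\to1$ for every sequence of memoryless models and maps $F,G$.
\end{theorem}

Some lower bound on $I$ is needed here, since the model with $p=q$ decouples trivially. Together, the theorems give a sharp threshold for decoupling at
\[
\lim_{n\to\infty}\frac{nI}{\log n}=1 .
\]
Theorem~\ref{T2} concerns the joint criterion of Definition~\ref{def:dec}. It does not rule out the weaker property that each model simulates the other marginally.

\subsection{Corollaries derived from the main results}

The exact recovery transition lies well inside the range of Theorem~\ref{T1}. To describe it, let $\beta(\alpha)$ be the smallest error probability under $Q_+$ among randomized tests of $Q_+$ against $Q_-$ whose error probability under $Q_-$ is at most $\alpha$. Define also
\begin{equation}\label{eq:lambda}
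\chi(t)=\sum_{d:\,p(d)q(d)>0}p(d)^{\frac12+it}q(d)^{\frac12-it},\qquad
\lambda_n=\frac n\pi\int_{-\infty}^\infty\frac{|\chi(t)|^n}{1+4t^2}\,dt .
\end{equation}

\begin{corollary}[Probability of exact recovery]\label{C1}
Uniformly over all $(D,p,q)$,
\begin{equation}\label{eq:prob}
P_n^*=\int_0^1m(1-\alpha)^{m-1}\big(1-\beta(\alpha)\big)^m\,d\alpha+o(1),
\end{equation}
and a polynomial-time estimator succeeds with probability $P_n^*-o(1)$. Moreover,
\begin{equation}\label{eq:sandwich}
e^{-\lambda_n}-o(1)\le P_n^*\le(1+\lambda_n)e^{-\lambda_n}+o(1).
\end{equation}
Hence exact recovery is achievable if and only if $\lambda_n\to0$, and $P_n^*\to0$ if and only if $\lambda_n\to\infty$.
\end{corollary}

The criterion of~\cite{source} uses only $\chi(0)=e^{-I/2}$. The other values of $\chi$ determine the second-order term of the threshold.

\begin{corollary}[Location of the threshold]\label{C2}
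For arbitrary $(D,p,q)$, we have $P_n^*\to1$ if $nI-2\log n\to\infty$, and $P_n^*\to0$ if $nI-2\log n+\log\log n\to-\infty$. Both bounds are attained:
\begin{itemize}
\item with bounded ratios, exact recovery is achievable if and only if $nI-2\log n+\log\log n\to\infty$;
\item with erasures, it is achievable if and only if $nI-2\log n\to\infty$.
\end{itemize}
\end{corollary}

This implies both theorems of~\cite{source}. For their converse, note that a wrong balanced partition misclassifies at least two nodes.

The last corollary concerns the range between the two thresholds. A \emph{list decoder} of size $L$ outputs $L$ partitions and succeeds if one of them is correct. \emph{Advice} of size $L$ is a function of the partition, chosen in advance, that takes at most $L$ values and is revealed to the learner.

\begin{corollary}[Lists and advice]\label{C3}
Suppose that $nI/\log n\to\gamma\in(1,2)$, and let $J=\log(1+e^{-\Lambda_1})$. Then $n\E J$ and $n\Var J$ are both $n^{1-\gamma/2+o(1)}$. If $\tau\in\mathbb R$ is fixed and
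\[
\log L=n\E J+(\tau+o(1))\sqrt{n\Var J},
\]
then the optimal success probability of a list decoder of size $L$ tends to $\Phi(\tau)$, where $\Phi$ is the standard normal distribution function. The same holds for exact recovery with the best advice of size $L$.
\end{corollary}

\section{Proof of Theorem~\ref{T1}}

The tensor has about $n^2/2$ entries, whereas the canonical model has $n^2$ slots. Each entry must therefore account for two slots. If $x(v)$ were known, we could put $A_{uv}$ in a slot of $u$ and fill a slot of $v$ with a fresh sample. A guess of $x(v)$ is wrong with probability about $e^{-nI/2}$, which is too large for this purpose. However, the \emph{more confident} of the guesses for $u$ and $v$ is wrong with probability only about $e^{-nI}$. We convert a small part of the data at a time and compute the guesses from the rest.

Fix $x\in\cX$; all bounds below are uniform in $x$. By~\eqref{eq:basic}, $nH^2\ge(\gamma-o(1))\log n$. Let $K=\lceil\log\log\log n\rceil$, and take $n$ large enough that $K\ge3$.

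\subsection{Hybrid models}

Give each pair of nodes an independent uniform color in $\{1,\dots,K\}$. Write $m=m_1+\dots+m_K$ with $|m_k-m/K|\le1$. At each node, assign $m_k$ slots of each type to color $k$ by a fixed rule. \emph{Block $k$} has two possible forms:
\begin{itemize}
\item in \emph{graph form}, it consists of the entries $A_{uv}$ of color $k$;
\item in \emph{node form}, it consists of the contents of all slots of color $k$.
\end{itemize}
For $0\le k\le K$, the hybrid $Z_k$ consists of the coloring, blocks $1,\dots,k$ in node form, and the other blocks in graph form. Given the coloring and $\bar x=\xi x$, all observations are independent with the laws of Section~II. Apart from an independent coloring, $Z_0$ is $A$ and $Z_K$ is $Y$.

We will construct maps $F_k$ and $G_k$ such that
\begin{equation}\label{eq:step}
\TV\Big(\mathrm{Law}_x\big(Z_{k-1},F_k(Z_{k-1})\big),\ \mathrm{Law}_x\big(G_k(Z_k),Z_k\big)\Big)\le n^{-(\gamma-1)/4+o(1)}
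\end{equation}
uniformly in $k$. The map $F$ draws a coloring, applies $F_1,\dots,F_K$, and discards the coloring. The map $G$ does the same with $G_K,\dots,G_1$.

To see that~\eqref{eq:step} suffices, let $\mu_k$ be the law of the sequence obtained by drawing $Z_k$ exactly, generating the later terms with the maps $F_j$, and generating the earlier terms with the maps $G_j$. Under both $\mu_{k-1}$ and $\mu_k$, the sequence is generated in the same way from its terms $k-1$ and $k$. Hence $\TV(\mu_{k-1},\mu_k)$ is at most the left side of~\eqref{eq:step}. The triangle inequality gives $\TV(\mu_0,\mu_K)\le Kn^{-(\gamma-1)/4+o(1)}$. Keeping only the first and last terms gives the stated bound on $\delta_n$.

Call the coloring \emph{regular} if, for every node $v$, color $k$ and sign $t$,
\begin{equation}\label{eq:regular}
\big|\#\{u: uv\text{ has color }k,\ \bar x(u)=t\}-m_k\big|\le\sqrt n\log n .
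\end{equation}
By Hoeffding's inequality, regularity fails with negligible probability.

\subsection{Guessing the labels from the other blocks}

\begin{lemma}\label{L1}
From the coloring and any one block, one can compute in polynomial time a vector $y\in\{\pm1\}^n$ that, except with negligible probability, differs from $\bar x$ in at most $n/\sqrt{\log n}$ places. For a block in graph form, this holds up to a global sign.
\end{lemma}

\begin{proof}
Suppose block $j$ is in node form. For each $v$, sum $t\psi(d)$ over its slots of color $j$, where $t$ is the type and $d$ the content of the slot. Let $y(v)$ be the sign of this sum. By~\eqref{eq:basic}, given $\bar x$, the sum has mean $\bar x(v)m_j\Delta$ and variance at most $2m_j\Delta$. Chebyshev's inequality bounds the error probability by $2/(m_j\Delta)=O(K/\log n)$. The errors are independent, so Hoeffding's inequality gives the claim.

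Suppose block $j$ is in graph form. Let $M$ be the symmetric matrix with zero diagonal and entries $\psi(A_{uv})\mathbf 1\{uv\text{ has color }j\}$. Its entries above the diagonal are independent with variance at most $\Delta/K$, and
\[
\E M=\frac{\Delta}{2K}(xx^{\top}-\mathrm{Id}).
\]
We use the following bound of Bandeira and van Handel~\cite[Corollary~3.12 and Remark~3.13]{bvh}. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $2$ in absolute value, and the variances in each row sum to at most $\sigma^2$. Then its norm exceeds $C\sigma+a$ with probability at most $ne^{-a^2/C}$, for every $a\ge0$.

With $a=(\log n)^{3/5}$, this gives $\|M-\E M\|\le C\sqrt{n\Delta/K}+(\log n)^{3/5}$ except with negligible probability. The ratio of this bound to the spectral gap $n\Delta/(2K)$ is $O(K(\log n)^{-2/5})$. By the Davis--Kahan theorem, the signs of a leading eigenvector of $M$ differ from $x$ or $-x$ in $O(nK^2(\log n)^{-4/5})$ places.
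\end{proof}

Fix $k$. The blocks other than $k$ have the same form in $Z_{k-1}$ and $Z_k$. The maps $F_k$ and $G_k$ leave these blocks and the coloring unchanged. Both begin by computing a \emph{pilot} $y$.

For $k\ge2$, the pilot is computed by Lemma~\ref{L1} from block $1$, which is in node form. For $k=1$, compute a vector $y_0$ from block $2$, which is in graph form. The map $F_1$ multiplies $y_0$ by a fair random sign. The map $G_1$ chooses the sign for which $\pm y_0$ has nonnegative inner product with the estimate of Lemma~\ref{L1} from block $1$.

In the analysis for $k=1$, we replace both pilots by $\xi\operatorname{sign}(\langle y_0,x\rangle)y_0$. For $F_1$ this does not change the law, because $\xi$ is uniform and independent of $Z_0$. For $G_1$ it changes the pilot with negligible probability, by Lemma~\ref{L1}. So for every $k$ we may assume that the pilot is the same function of $\xi$, the coloring and the pilot block in both directions. Except with negligible probability, it has at most $n/\sqrt{\log n}$ errors relative to $\bar x$.

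Let $w$ be $W/2$ truncated to $[-K,K]$. Using only the $K-2$ blocks other than block $k$ and the pilot block, define the score
\[
\sigma_v=\sum_{\text{pairs }uv\text{ in graph-form blocks}}y(u)\,w(A_{uv})\ +\sum_{\text{slots of }v\text{ in node-form blocks}}t\,w(d),
\]
where again $t$ and $d$ are the type and content of the slot. Put $\hat x(v)=\operatorname{sign}(\sigma_v)$. Of two nodes, the \emph{more confident} one has the larger $|\sigma_v|$, with ties broken by index. A node $v$ is \emph{wrong} if $\hat x(v)\ne\bar x(v)$. A pair of color $k$ is \emph{bad} if its more confident endpoint is wrong.

\begin{lemma}\label{L2}
Condition on $\xi$, on a regular coloring, and on a pilot block for which the pilot has at most $n/\sqrt{\log n}$ errors. There is a deterministic $z=\exp\{-(1-o(1))nH^2/2\}$ such that each node is wrong with probability at most $z$, and each pair of color $k$ is bad with probability at most $z^2$.
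\end{lemma}

\begin{proof}
Where $W/2\le K$, we have $pe^{-w}\le\sqrt{pq}$. Where $W/2>K$, we have $pe^{-w}=e^{-K}p\le4e^{-K}(\sqrt p-\sqrt q)^2$. The same argument applies with $p$ and $q$ exchanged, so
\begin{equation}\label{eq:right}
\E_{p_s}e^{-sw}\le1-\big(\tfrac12-4e^{-K}\big)H^2,\qquad s=\pm1 .
\end{equation}
Also $|e^{\pm w}-1|\le(e^{|w|}+1)\tanh(|w|/2)\le2e^K|\psi|$. Therefore
\begin{equation}\label{eq:wrong}
\E_{p_s}e^{sw}=\E_{p_{-s}}e^{sw}+\sum_d(p_s-p_{-s})(e^{sw}-1)\le1+2e^K\Delta\le1+4e^KH^2 .
\end{equation}

Let $U_v=\bar x(v)\sigma_v$. By regularity, $U_v$ is a sum of $(1-o(1))n$ independent terms. A term coming from a slot, or from a pair $uv$ with $y(u)=\bar x(u)$, has the form $sw(d)$ with $d\sim p_s$. The other terms, at most $n/\sqrt{\log n}$ of them, have the form $-sw(d)$ with $d\sim p_s$. Since $e^K=o(\sqrt{\log n})$, inequalities~\eqref{eq:right} and~\eqref{eq:wrong} give $\E e^{-U_v}\le z$ for some $z$ of the stated form. A wrong node has $U_v\le0$, which proves the first claim.

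If $uv$ is bad and $v$ is its more confident endpoint, then $U_v=-|\sigma_v|\le-|\sigma_u|\le-U_u$. The variables $U_u$ and $U_v$ are independent, because the only observation they could share has color $k$ and is not used. Thus
\[
\PP(uv\text{ is bad})\le\PP(U_u+U_v\le0)\le\E e^{-U_u}\,\E e^{-U_v}\le z^2 . \qedhere
\]
\end{proof}

\subsection{Converting one block}

The less confident endpoint $u$ of a pair $uv$ of color $k$ \emph{owns} the pair, and the pair is given type $\hat x(v)$. For each node $u$ and type $t$, \emph{link} the pairs of type $t$ owned by $u$ to the color-$k$ slots of $u$ of type $t$. The linking is one-to-one, follows a fixed order, and continues until either the pairs or the slots run out. The maps are as follows.
\begin{itemize}
\item $F_k$ copies each linked entry into its slot. It fills each unlinked slot of type $t$ at $u$ with a fresh sample from $p_{t\hat x(u)}$.
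\item $G_k$ copies each linked slot into its pair. It fills each unlinked pair $uv$ with a fresh sample from $p_{\hat x(u)\hat x(v)}$.
\end{itemize}
Both run in polynomial time.

Condition on $\xi$, the coloring and all blocks other than $k$. These have the same distribution under the two laws in~\eqref{eq:step}, and they determine the links. The two forms of block $k$ are then jointly described by one value for each link, each unlinked pair and each unlinked slot. Under either law these values are independent, with the following distributions, where $u$ denotes the owner.
\[
\begin{array}{l|c|c}
 &\text{using }F_k&\text{using }G_k\\ \hline
\text{linked pair }uv& p_{\bar x(u)\bar x(v)}&p_{\bar x(u)\hat x(v)}\\
\text{unlinked pair }uv& p_{\bar x(u)\bar x(v)}&p_{\hat x(u)\hat x(v)}\\
\text{unlinked slot of type $t$ at }u& p_{t\hat x(u)}&p_{t\bar x(u)}
\end{array}
\]
If the distributions differ in $N$ coordinates, then~\eqref{eq:bc} bounds the conditional total variation distance by
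\begin{equation}\label{eq:product}
\sqrt{2\big(1-(1-H^2/2)^N\big)}\le\sqrt{NH^2}.
\end{equation}

A coordinate can differ only if it comes from a bad pair, or is an unlinked pair or slot belonging to a wrong node. Let $N_{\rm b}$ and $N_{\rm w}$ count the bad pairs and the wrong nodes. Among the color-$k$ neighbors of a node $v$, let $a_v$ be the number that are less confident than $v$, and $b_v$ the number that are wrong. For a regular coloring, the number of pairs of type $t$ owned by $v$ differs from $m_k$ by at most $a_v+b_v+\sqrt n\log n$. Summing over both types, $v$ has at most twice this number of unlinked pairs and slots.

By the definition of a bad pair, $\sum_{v\text{ wrong}}a_v=N_{\rm b}$. A pair with two wrong endpoints is bad, so $\sum_{v\text{ wrong}}b_v\le2N_{\rm b}$. Hence
\[
N\le7N_{\rm b}+2N_{\rm w}\sqrt n\log n .
\]
By~\eqref{eq:product}, Lemma~\ref{L2} and Jensen's inequality, the left side of~\eqref{eq:step} is at most
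\[
\Big(4n^2H^2z^2+2n^{3/2}(\log n)H^2z\Big)^{1/2}+n^{-\omega(1)} .
\]
Since $nH^2\ge(\gamma-o(1))\log n$, the two terms in parentheses are at most $n^{1-\gamma+o(1)}$ and $n^{(1-\gamma)/2+o(1)}$. This proves~\eqref{eq:step}, and with it the bound on $\delta_n$.

Finally, composing any decision rule for $Y$ with $F$ gives a rule for $A$ whose risk at every $x$ differs by at most $\delta_n$. Composing with $G$ gives the reverse comparison. This completes the proof of Theorem~\ref{T1}.

\section{Proof of Theorem~\ref{T2}}

We draw two labelings from the posterior and examine the nodes where they disagree. In a memoryless model, all balanced ways of labeling those nodes are equally likely. We show that in the MVSBM, the entries joining those nodes strongly favor some labelings over others. The first step is to show that there are many such nodes.

\begin{lemma}\label{L3}
Suppose that $\limsup nI/\log n\le\gamma<2$, and let $0<\epsilon<1-\gamma/2$. For any possibly randomized estimator, the probability that its output is within Hamming distance $n^{1-\gamma/2-\epsilon}$ of $X$ or $-X$ tends to zero.
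\end{lemma}

The proof is given in Section~\ref{sec:L3}.

For $x,x'\in\cX$, let $\cD=\{v:x(v)\ne x'(v)\}$. For a pair $e=uv$, put $g_e=x(u)x(v)\psi(A_e)\in[-1,1]$. With sums running over the pairs inside $\cD$, define
\[
R=\binom{|\cD|}{2}H^2,\qquad T=\sum_e g_e,\qquad S=R+\sum_e g_e^2,\qquad \varrho(\cD)=\frac{S}{S+T^2},
\]
and set $\varrho(\emptyset)=1$. Define $\varrho(\cD^c)$ in the same way from the pairs inside $\cD^c$. For fixed $\eta\in(0,1)$, let
\[
\mathcal B_A=\{(x,x'):\varrho(\cD)\le\eta\text{ and }\varrho(\cD^c)\le\eta\}.
\]
This set is unchanged when $x$ or $x'$ is negated.

\subsection{Two samples from the MVSBM posterior}

Let $\pi_A$ be the posterior of $X$ under the uniform prior, and let $X'$ be a sample from $\pi_A$, independent of $X$ given $A$. The probability that $(X,X',A)=(x,x',a)$ is proportional to
\[
\frac{\PP_x(a)\,\PP_{x'}(a)}{\sum_{y\in\cX}\PP_y(a)} .
\]
Condition on $(X,X')=(x,x')$ and fix a pair $e=uv$ inside $\cD$. Then $x(u)x(v)=x'(u)x'(v)$; call this sign $s$. Given all the other entries $A_{-e}$, the law of $A_e$ is proportional to
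\[
\frac{p_s(d)^2}{\alpha p_s(d)+(1-\alpha)p_{-s}(d)}
\]
on the support of $p_s$, for some $\alpha\in(0,1]$ determined by $s$ and $A_{-e}$.

Write $g=s\psi(d)$ and $\bar p=(p+q)/2$, so that $p_{\pm s}=\bar p\,(1\pm g)$. The conditional law is proportional to $p_s\,\kappa(g)$, where
\[
\kappa(g)=\frac{1+g}{1+(2\alpha-1)g}
\]
is nondecreasing and $\kappa(0)=1$. (For $\alpha=1$, take $\kappa\equiv1$.) We obtain two lower bounds on the conditional mean of $g_e$.

First, tilting by a nondecreasing function of $g$ cannot decrease the mean of $g$. The conditional mean is therefore at least $\E_{p_s}g=\Delta/2\ge H^2/2$.

Second, let $f(g)=(1+g)\kappa(g)$. For $g\ge0$ we have $f\ge1+g$, which gives $f-1\ge fg/(1+g)\ge fg/2$. For $g<0$ we have $f\le1+g$, which gives $g(f-1)\ge g^2\ge g^2f$. Since $\sum_d\bar p\,g=0$,
\[
\sum_d\bar p\,f\,g=\sum_d\bar p\,g\,(f-1)\ge\frac12\sum_d\bar p\,f\,g^2 .
\]
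So the conditional mean of $g_e$ is also at least half of its conditional second moment. Averaging the two bounds yields
\begin{equation}\label{eq:drift}
\E[g_e\mid x,x',A_{-e}]\ge\tfrac14\,\E[g_e^2+H^2\mid x,x',A_{-e}].
\end{equation}

Suppose that $R\ge16$, and put
\[
\Gamma=S+T^2,\qquad \Gamma_e=(S-g_e^2)+(T-g_e)^2=\Gamma-2Tg_e .
\]
The quantity $\Gamma_e$ does not depend on $A_e$. Since $|2Tg_e|\le2\sqrt\Gamma\le\Gamma/2$, we have $\Gamma/2\le\Gamma_e\le3\Gamma/2$. Using $1/\Gamma_e=1/\Gamma+2Tg_e/(\Gamma\Gamma_e)$, we get
\[
\sum_e\frac{g_e}{\Gamma_e}\le\frac{|T|}{\Gamma}+\frac{4|T|\sum_eg_e^2}{\Gamma^2}\le\frac5{\sqrt R},
\qquad
\sum_e\frac{g_e^2+H^2}{\Gamma_e}\ge\frac23\,\varrho(\cD).
\]
Divide~\eqref{eq:drift} by $\Gamma_e$, take expectations, and sum over $e$. The result is
\begin{equation}\label{eq:rho}
\E[\varrho(\cD)\mid X=x,\,X'=x']\le\frac{30}{\sqrt R}.
\end{equation}

The sample $X'$ is the output of a randomized estimator. Lemma~\ref{L3}, applied with some $\gamma<1$, gives $|\cD|\ge n^{1/2+c}$ with probability tending to one. Since $H^2=\Omega(1/n)$, it follows that $R\to\infty$ in probability. By~\eqref{eq:rho}, $\varrho(\cD)\to0$ in probability. Replacing $X'$ by $-X'$ preserves the joint law and exchanges $\cD$ with $\cD^c$. Hence
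\begin{equation}\label{eq:true}
\E\,\pi_A^{\otimes2}(\mathcal B_A)\to1 .
\end{equation}

\subsection{Two samples from a memoryless posterior}

In any memoryless model with the uniform prior, the posterior of $\xi X$ has the form $\pi^\circ(x)\propto\prod_vf_v(x(v))$ on $\cX$, with $f_v\ge0$. The posterior of $X$ is $\pi(x)=(\pi^\circ(x)+\pi^\circ(-x))/2$. Let $\mathcal M$ be the class of all measures $\pi$ of this form.

Fix any tensor $A$, and draw $x,x'$ independently from $\pi^\circ$. Condition on $\cD$ and on the common labels outside $\cD$. Each $v\in\cD$ contributes the factor $f_v(1)f_v(-1)$, whichever value $x(v)$ takes. The restriction of $x$ to $\cD$ is therefore uniform over the balanced sign vectors on $\cD$. The value of $S$ is fixed by this conditioning.

Let $j=|\cD|$, and suppose $j\ge4$. A product of two distinct signs has mean $-1/(j-1)$, and a product of four has mean $3/((j-1)(j-3))$. Each pair shares one node with $2(j-2)$ other pairs and is disjoint from $(j-2)(j-3)/2$ pairs. Expanding the square and using $2|ab|\le a^2+b^2$ gives
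\[
\E T^2\le\big(1+2+\tfrac32\big)\sum_e\psi(A_e)^2\le5S .
\]
This bound is trivial for $j\le2$. Thus $\E[1/\varrho(\cD)]\le6$. Markov's inequality and the sign invariance of $\mathcal B_A$ give
\begin{equation}\label{eq:mf}
\pi^{\otimes2}(\mathcal B_A)\le6\eta\qquad\text{for every }A\text{ and every }\pi\in\mathcal M .
\end{equation}

\subsection{Comparing the two models}

Let $b(A)=\sup_{\pi\in\mathcal M}\BC(\pi_A,\pi)$. Apply the Cauchy--Schwarz inequality on $\mathcal B_A$ and on its complement. By~\eqref{eq:mf},
\[
b(A)^2=\sup_{\pi\in\mathcal M}\BC(\pi_A^{\otimes2},\pi^{\otimes2})\le\sqrt{6\eta}+\sqrt{1-\pi_A^{\otimes2}(\mathcal B_A)} .
\]
Since $\eta$ is arbitrary,~\eqref{eq:true} implies $\E\,b(A)^2\to0$.

Now take any memoryless model and any maps $F,G$. With $X$ uniform, let $\mu$ be the law of $(X,A,F(A))$ and $\nu$ the law of $(X,G(Y),Y)$. Given the last two coordinates $(a,y)$, the law of $X$ is $\pi_a$ under $\mu$, and it belongs to $\mathcal M$ under $\nu$. Therefore
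\[
\BC(\mu,\nu)\le\sum_{a,y}\sqrt{\mu(a,y)\nu(a,y)}\;b(a)\le\sqrt{\E\,b(A)^2}\to0 .
\]
The distance $\TV(\mu,\nu)$ is the average over $x$ of the distances in Definition~\ref{def:dec}. Hence $\delta_n\ge1-\BC(\mu,\nu)\to1$. This completes the proof of Theorem~\ref{T2}.

\section{Proof of Corollaries and Lemma~\ref{L3}}

\subsection{Proof of the Corollaries}

Let $\varepsilon=\frac12\sum\min(Q_+,Q_-)$ be the Bayes error for testing $Q_+$ against $Q_-$. For $a,b>0$, the Fourier transform of the Cauchy density gives
\[
\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}=\frac2\pi\int_{-\infty}^\infty\frac{a^{\frac12+it}b^{\frac12-it}}{1+4t^2}\,dt .
\]
Summing over the common support of $Q_+$ and $Q_-$ shows that $\lambda_n=n\varepsilon$.

We have $|\chi(t)|\le\chi(0)=e^{-I/2}$. If $I\le1$ and $W,W'$ are independent under $r$, then~\eqref{eq:tilt} gives
\[
|\chi(t)|^2/\chi(0)^2=\E\cos\big(t(W-W')\big)\ge1-7It^2 .
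\]
Integrating over $|t|\le c/\sqrt{1+nI}$ gives the lower bound in
\begin{equation}\label{eq:lbounds}
\frac{c\,ne^{-nI/2}}{\sqrt{1+nI}}\le\lambda_n\le\frac n2e^{-nI/2}.
\end{equation}
The lower bound holds for $I\le1$, and the upper bound holds for all $I$.

\subsubsection{Proof of Corollary~\ref{C1}}

Consider first the canonical memoryless model. Rank the nodes by $\ell_v$, break ties uniformly at random, and label the top $m$ nodes $+1$. This rule maximizes the likelihood of the partition. Indeed, if all $\ell_v$ are finite, the likelihood of $\pm x$ is proportional to $\cosh(\frac12\sum_v\ell_vx(v))$. If some $\ell_v$ is infinite, at most one of $x$ and $-x$ is a possible value of $\bar x$, so it suffices to maximize the product likelihood, which the rule does.

The ranking can be realized through randomized $p$-values $V_v$, with smaller values ranked higher. By the Neyman--Pearson lemma, $V_v$ is uniform on $[0,1]$ when $\bar x(v)=-1$, and $\PP(V_v>\alpha)=\beta(\alpha)$ when $\bar x(v)=1$. The smallest of the $m$ uniform values has density $m(1-\alpha)^{m-1}$. So the rule outputs $\bar x$ with probability equal to the integral in~\eqref{eq:prob}. Since $\beta(\alpha)\le1-\alpha$, it outputs $-\bar x$ with probability at most $1/\binom nm$.

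Next we bound the integral. The likelihood ratio test with fair tie-breaking has both error probabilities equal to $\varepsilon$, so $\beta(\alpha)\le\varepsilon$ for $\alpha\ge\varepsilon$. The integral is therefore at least $(1-\varepsilon)^n=e^{-\lambda_n}-o(1)$. In the other direction, $\alpha+\beta(\alpha)\ge\max(\alpha,2\varepsilon)$, so the integral is at most
\[
\int_0^\infty me^{-(m-1)\max(\alpha,2\varepsilon)}\,d\alpha=(1+\lambda_n)e^{-\lambda_n}+o(1).
\]
Both error terms are uniform in $\varepsilon$.

To prove~\eqref{eq:prob} uniformly, it suffices to treat parameter sequences along which $nI/\log n$ has a limit in $[0,\infty]$. If the limit exceeds $1$, Theorem~\ref{T1} gives~\eqref{eq:prob}, and the ranking rule applied to $F(A)$ is an asymptotically optimal polynomial-time estimator. If the limit is at most $1$, then $P_n^*\to0$ by Lemma~\ref{L3}. In that case $\lambda_n\to\infty$ by~\eqref{eq:lbounds}, so the integral also tends to zero. This proves~\eqref{eq:prob} and~\eqref{eq:sandwich}, and the two equivalences follow from~\eqref{eq:sandwich}.

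\subsubsection{Proof of Corollary~\ref{C2}}

The two general statements follow from Corollary~\ref{C1} and~\eqref{eq:lbounds}. With erasures, $\chi$ is constant, so $\lambda_n=\frac n2e^{-nI/2}$.

With bounded ratios,~\eqref{eq:lbounds} settles the claim outside the range $\log n\le nI\le3\log n$. Inside that range, the identity $(\sqrt p-\sqrt q)^2=4\sqrt{pq}\sinh^2(W/4)$ gives $\E_rW^2=\Theta(I)$. Also $\E_r\sinh(W/2)=0$, which gives $|\E_rW|=O(\E_rW^2)=O(I)$. Thus $\Var_rW=\Theta(I)$.

Let $\Sigma$ be a sum of $m$ independent copies of $W-W'$ under $r$. Then $2\varepsilon=e^{-nI/2}\,\E e^{-|\Sigma|/2}$. The summands are bounded and $\Var\,\Sigma=\Theta(\log n)$. By the Berry--Esseen theorem, $\Sigma$ lies in any given unit interval with probability $O(1/\sqrt{\log n})$. Together with~\eqref{eq:lbounds}, this yields
\[
\lambda_n=\Theta\big(ne^{-nI/2}/\sqrt{\log n}\big),
\]
and the claim follows from Corollary~\ref{C1}.

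\subsubsection{Proof of Corollary~\ref{C3}}

Composing with $F$ or $G$ transfers list decoders, and estimators that use a given advice function, between the two models. Success probabilities change by at most $\delta_n$. We may therefore work in the canonical memoryless model, where the argument is that of second-order source coding~\cite{strassen}.

For $j=1,2,3$ we have $J^j\le Ce^{-\Lambda_1/2}$, so $\E J^j\le Ce^{-nI/2}$. Also $\E J^j\ge(\log2)^j\,\PP(\Lambda_1\le0)\ge(\log 2)^j\varepsilon$. By~\eqref{eq:lbounds}, all three moments are $n^{-\gamma/2+o(1)}$. This gives the stated orders of $n\E J$ and $n\Var J$. It also verifies Lyapunov's condition for the sum of the variables $J_v=\log(1+e^{-\Lambda_v})$.

Let $\omega_Y$ be the product measure on $\{\pm1\}^n$ with log-odds $\ell_v$. The posterior probability of the true partition is
\[
\Pi=\frac{\omega_Y(\bar x)+\omega_Y(-\bar x)}{\omega_Y(\cX)},\qquad\text{where}\quad-\log\omega_Y(\bar x)=\sum_vJ_v .
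\]
The ratio $\omega_Y(-\bar x)/\omega_Y(\bar x)$ has mean at most one, so it exceeds $n$ with probability at most $1/n$.

If $\bar x$ were uniform on the whole cube, $\omega_Y$ would be its posterior, and the event $\{\bar x\in\cX,\ \omega_Y(\cX)\le1/n\}$ would have probability at most $1/n$. Conditioning on $\bar x\in\cX$ shows that in our model $\omega_Y(\cX)\le1/n$ has probability $O(n^{-1/2})$. Hence $-\log\Pi=\sum_vJ_v+O(\log n)$ with probability tending to one, and
\begin{equation}\label{eq:clt}
\frac{-\log\Pi-n\E J}{\sqrt{n\Var J}}\ \Longrightarrow\ \mathcal N(0,1).
\end{equation}

A list of size $L$ succeeds with probability at most $\PP(\Pi\ge1/(nL))+1/n$. An estimator with advice gives a list of size $L$, by trying every value of the advice. Conversely, assign to each partition an independent uniform value in $\{1,\dots,L\}$, and use this as the advice. Search for a matching value among the at most $L/n$ partitions of posterior probability at least $n/L$. On average over the assignment, and hence for some assignment, this succeeds with probability at least $\PP(\Pi\ge n/L)-1/n$. By~\eqref{eq:clt}, both bounds tend to $\Phi(\tau)$.

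\subsection{Proof of Lemma~\ref{L3}}\label{sec:L3}

Let $B=(\log n)^{2/3}$, $h=n^{1-\gamma/2-\epsilon}$ and $h'=n^{1-\gamma/2-\epsilon/2}$. Call a node $v$ \emph{ambiguous} for $(x,A)$ if
\[
\max_{u\ne v}|W(A_{uv})|\le B\qquad\text{and}\qquad\Big|\sum_{u\ne v}x(u)x(v)W(A_{uv})\Big|\le B .
\]

\subsubsection{There are many ambiguous nodes}

Suppose the entries at $v$ were i.i.d.\ with law $r$. By~\eqref{eq:tilt}, the first condition would fail with probability at most $7nI/B^2=o(1)$. The sum in the second condition would have mean $-\E_rW=o(1)$ and variance $O(\log n)$. So $v$ would be ambiguous with probability $1-o(1)$. On the common support, $p_s=e^{-I/2}e^{sW/2}r$. Changing the measure gives
\[
\PP_x(v\text{ is ambiguous})\ge(1-o(1))e^{-nI/2-B/2}\ge n^{-\gamma/2-o(1)} .
\]

Let $f_v$ be the indicator of this event. The variables $f_u$ and $f_v$ share only the entry $A_{uv}$, so
\[
\mathrm{Cov}(f_u,f_v)\le\tfrac12\Var\,\E[f_u\mid A_{uv}]+\tfrac12\Var\,\E[f_v\mid A_{uv}] .
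\]
Independence of the entries gives $\sum_{u\ne v}\Var\,\E[f_v\mid A_{uv}]\le\Var f_v$. The number of ambiguous nodes in a community therefore has variance at most twice its mean. By Chebyshev's inequality, with probability tending to one each community has at least $2h'$ ambiguous nodes.

\subsubsection{Exchanging two ambiguous nodes}

Let $u$ and $v$ be ambiguous nodes in opposite communities, and let $x'$ be obtained from $x$ by exchanging their labels. The law of $A_{uv}$ is unchanged, and the definition of ambiguity gives $\PP_x(A)\le e^{4B}\PP_{x'}(A)$.

Fix a tensor $a$ and an output $y$ of the estimator. Let $\mathcal G$ be the set of $x\in\cX$ that are within distance $h$ of $y$ and have at least $2h'$ ambiguous nodes in each community. Each $x\in\mathcal G$ admits at least $h'^2$ exchanges at ambiguous nodes where $x$ agrees with $y$. A given $x'$ arises in this way from at most $(h+2)^2$ vectors $x$, because both exchanged nodes lie among the at most $h+2$ places where $x'$ and $y$ differ. Therefore
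\[
\sum_{x\in\mathcal G}\PP_x(a)\le\frac{e^{4B}(h+2)^2}{h'^2}\sum_{x'\in\cX}\PP_{x'}(a)=n^{-\epsilon+o(1)}\sum_{x'\in\cX}\PP_{x'}(a).
\]
So $\mathcal G$ has posterior probability $o(1)$, uniformly in $a$ and $y$. The same holds with $-y$ in place of $y$. Combining this with the first step proves the lemma.

\section{Conclusion}

Above half of the exact recovery threshold, the MVSBM can be converted reversibly into a memoryless channel, whatever the number of views and their correlation. Below that point, as long as $nI=\Omega(1)$, it cannot. The conversion determines the optimal risk for every prior and bounded loss. In particular, it turns the first-order threshold for exact recovery into a formula for the optimal success probability.

Three questions remain open. We have not treated decoupling in the critical case $nI/\log n\to1$. We have not determined how far below this point the two models can still simulate each other marginally. Finally, our bound for the more confident of two nodes uses the symmetry of two equal communities, and the decoupling threshold for general block structures may take a different form.

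\end{document}
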